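\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\doop}{\mathrm{do}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Vb}{\mathbf V^{(b)}}
\newcommand{\Wb}{\mathbf W^{(b)}}
\newcommand{\Zb}{Z^{(b)}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}

\title{Why Must Learned Blocks Stay Unmixed?\\
A Fixed-Point Proof of Block-Diagonal Maximality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
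\maketitle

\begin{abstract}
A learned representation may store each concept in a block of coordinates that is identified only up to reparameterization. Zaghw, Brendel, and Reizinger proved that a change of representation preserves all constructive causal abstractions on given blocks exactly when it is block-diagonal up to a compatible permutation. We give a simpler, self-contained proof. It rests on the fact that a change of coordinates carries fixed points to fixed points. For an intervened model, this fact gives exactness. For the intervention itself, it gives the block structure, replacing a four-step argument by one comparison of sets. The proof also yields more: preserving a single abstraction with nonconstant concepts, including its intervention map, already forces the block-diagonal form.
\end{abstract}

\section{Introduction}\label{sec:intro}

Identifiability results describe how much two representations of the same data can differ. For independent subspace analysis~\citep{theis2006} and additive decoders~\citep{lachapelle2023}, the answer is given in terms of blocks: groups of coordinates may be reordered, and each group may be recoded by an invertible map. Anyone who edits a block to control a concept needs to know that this freedom leaves the meaning of the edit intact.

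\citet{zaghw2026} settled this question for constructive causal abstractions~\citep{beckers2019,geiger2025}, in which each high-level variable is read from its own block. Their main theorem says that block-diagonal bijections followed by compatible permutations preserve all such abstractions, and that no other bijection does. They prove necessity through the state map, in four steps. They build an auxiliary lossless abstraction, use it to factor the inverse transformation, show that each factor is injective, and reassemble the factors.

We look instead at the intervention map. The values of a block correspond one-to-one to the interventions that set it. A transformation that preserves an abstraction matches the interventions on an old block with those on the new one, so it already comes with a bijection between their values. A state has a given block value exactly when the corresponding intervention leaves it unchanged. Hence this bijection is the action of the transformation on the block.

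Our contributions are:
\begin{enumerate}[leftmargin=*]
\item \textbf{We derive both directions of the maximality theorem from one fixed-point identity.}
The block maps are bijections from the start, so the factorization of the inverse, the injectivity argument, and the reassembly all disappear. The auxiliary abstraction is needed only in the degenerate case of a constant concept. The proof adds no hypothesis and invokes no earlier result (Appx.~\ref{app:main}).

\item \textbf{We show that one abstraction is as demanding as all of them.}
The argument works for any abstraction with nonconstant concepts, however much information it discards. A transformation that preserves one of these therefore preserves every abstraction on the same blocks (Thm.~\ref{thm:main}(c)).
\end{enumerate}

\section{Background}\label{sec:background}

\paragraph{Notation.}
We use the framework of \citet{geiger2025} in the form adopted by \citet{zaghw2026}. A model has a finite set $\mathbf V$ of variables, each with a nonempty value set $\Val_X$. For $\mathbf U\subseteq\mathbf V$, let $\Val_{\mathbf U}:=\prod_{X\in\mathbf U}\Val_X$, and let $\bx_{\mathbf U}$ be the restriction of a state $\bx\in\Val_{\mathbf V}$ to $\mathbf U$. The low-level model $L$ has variables $\mathbf V_L$. The variables $Z^{(1)},\dots,Z^{(B)}$ of the high-level model $H$ are called \emph{concepts}. The set of fixed points of a map $f$ is $\Fix(f)$.

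In a structural causal model (SCM), both mechanisms and interventions can be viewed as maps from states to states.

\begin{definition}[SCMs and interventions]\label{def:scm}
A \emph{deterministic SCM} $M$ on $\mathbf V$ is given by a map $F:\Val_{\mathbf V}\to\Val_{\mathbf V}$ whose components are the mechanisms. The \emph{hard intervention} $\doop(\mathbf U{=}\bu)$ is the map that replaces $\bx_{\mathbf U}$ by $\bu$ and keeps the other coordinates. Hard interventions are ordered by extension of their assignments. The intervened model $M^I$ has mechanism map $I\circ F$, and its solutions are
\[
\Solve(M^I):=\Fix(I\circ F).
\]
\end{definition}

Two models are causally consistent when their solutions correspond under every allowed intervention~\citep{rubenstein2017}.

\begin{definition}[Exact transformation]\label{def:exact}
Let $\tau$ map the states of $L$ onto those of $H$, and let $\omega$ be an order-preserving map from a set of interventions on $L$ onto the hard interventions on $H$. The pair $(\tau,\omega):L\to H$ is \emph{exact} if every $I$ in the domain of $\omega$ satisfies
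\begin{equation}\label{eq:exact}
\tau\bigl(\Solve(L^I)\bigr)=\Solve\bigl(H^{\omega(I)}\bigr).
\end{equation}
\end{definition}

A change of representation acts on all of these maps by conjugation.

\begin{definition}[Bijective translation and transported pair]\label{def:transport}
For a bijection $T$ of $\Val_{\mathbf V_L}$ and a self-map $f$ of $\Val_{\mathbf V_L}$, put $f^T:=T\circ f\circ T^{-1}$. If $L$ has mechanism map $F$, then $L_T$ has mechanism map $F^T$, and an intervention $I$ becomes $I^T$, with the order carried along. The \emph{transported pair} of $(\tau,\omega):L\to H$ is $(\tau\circ T^{-1},\omega^T):L_T\to H$, where $\omega^T(I^T):=\omega(I)$.
\end{definition}

Finally, constructiveness asks that each concept be read from, and set through, its own group of variables.

\begin{definition}[Alignment and constructive causal abstraction]\label{def:constructive}
An \emph{alignment} consists of disjoint \emph{cells} $\Pi_1,\dots,\Pi_B\subseteq\mathbf V_L$ and surjective \emph{cell maps} $\pi_b:\Val_{\Pi_b}\to\Val_{\Zb}$. It induces the maps
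\begin{align*}
\tau_\pi(\bx)&:=\bigl(\pi_b(\bx_{\Pi_b})\bigr)_{b=1}^B,\\
\omega_\pi\bigl(\doop(\Pi_b{=}\bu_b,\ b\in A)\bigr)&:=\doop\bigl(\Zb{=}\pi_b(\bu_b),\ b\in A\bigr),
\end{align*}
for all $A\subseteq\{1,\dots,B\}$ and $\bu_b\in\Val_{\Pi_b}$. A pair is \emph{constructive with cells $\Pi_b$} if it is exact and equals $(\tau_\pi,\omega_\pi)$ for some cell maps.
\end{definition}

Both induced maps are onto and $\omega_\pi$ preserves order, so an induced pair is exact as soon as it satisfies \eqref{eq:exact}.

\section{Recovering Block Maps from Interventions}\label{sec:theory}

We now state the theorem of \citet{zaghw2026}, together with a third equivalent condition that our proof supplies.

\subsection{Setup}\label{sec:setup}

The starting point is an abstraction whose cells are the learned blocks.

\begin{assum}[Block-aligned abstraction]\label{ass:setup}
The variables of the deterministic SCM $L$ are partitioned into blocks $\mathbf V^{(1)},\dots,\mathbf V^{(B)}$, and a constructive abstraction of $L$ with cells $\Vb$ is given.
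\end{assum}

For any SCM $H$, we denote by $\mathcal A(L,H)$ the set of all pairs $L\to H$ that are constructive with cells $\Vb$. The transformations of interest recode the blocks separately and then move coordinates.

\begin{definition}[Block reparameterizations and compatible permutations]\label{def:blocks}
The group $\mathcal D$ consists of the maps $\Diag(D^{(1)},\dots,D^{(B)})$ that apply a bijection $D^{(b)}$ of $\Val_{\Vb}$ to each block. A permutation $\sigma$ of $\mathbf V_L$ is \emph{compatible} if $X$ and $\sigma(X)$ always have the same value set. It acts on states by $\sigma(\bx)_{\sigma(X)}:=x_X$. We write $\Wb:=\sigma(\Vb)$ for the \emph{transported cells} and $\sigma_b:\Val_{\Vb}\to\Val_{\Wb}$ for the resulting bijections.
\end{definition}

Setting a variable that has only one value is the same map as doing nothing. We therefore call $H$ \emph{nondegenerate} if $\Val_{\Zb}$ is a singleton only when $\Val_{\Vb}$ is. In particular, $H$ is nondegenerate whenever no concept is constant. This notion appears only in the new condition (c) below.

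\subsection{One Abstraction Determines the Maximal Class}\label{sec:main}

\begin{theorem}[Maximality of block-diagonal invariance]\label{thm:main}
Under Assum.~\ref{ass:setup}, let $T$ be a bijection of $\Val_{\mathbf V_L}$ and $\sigma$ a compatible permutation. Then these three conditions are equivalent:
\begin{enumerate}[(a)]
\item For all $H$ and all $(\tau,\omega)\in\mathcal A(L,H)$, the pair $(\tau\circ T^{-1},\omega^T):L_T\to H$ is constructive with cells $\Wb$.
\item There is a $D\in\mathcal D$ with $T=\sigma\circ D$.
\item For some nondegenerate $H$ and some $(\tau,\omega)\in\mathcal A(L,H)$, the pair $(\tau\circ T^{-1},\omega^T):L_T\to H$ is constructive with cells $\Wb$.
\end{enumerate}
\end{theorem}

The equivalence of (a) and (b) is Thm.~1 of \citet{zaghw2026}. Appx.~\ref{app:main} contains our complete proof. Its central step is that the interventions implementing $\Zb$ before and after the change of representation are conjugate, so that
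\[
T\circ\doop(\Vb{=}\bu)\circ T^{-1}=\doop\bigl(\Wb{=}t_b(\bu)\bigr)
\]
for a bijection $t_b$. Comparing the fixed points of the two sides shows that $T$ acts on block $b$ by $t_b$. For sufficiency we choose the same cell maps as \citet{zaghw2026}, since the transported state map leaves no other choice.

Condition (c) clarifies an example of \citet[\S3.2]{zaghw2026}. They take binary blocks $\{X_1,X_2\}$ and $\{X_3,X_4\}$ with
\[
\tau(\bx)=(x_1\oplus x_2,\ x_3\oplus x_4),
\qquad
T_+(\bx)=(x_1\oplus x_3,\ x_2\oplus x_3,\ x_3,\ x_4),
\]
and present $T_+$ as mixing the blocks while preserving this one abstraction. It does preserve the state map, since $\tau\circ T_+^{-1}=\tau$. However, it transports $\doop(X_1{=}0,X_2{=}0)$ to
\[
\by\longmapsto(y_3,\ y_3,\ y_3,\ y_4),
\]
which is not a hard intervention. The transported intervention map is thus induced by no alignment, and the pair is not constructive in the sense of Defn.~\ref{def:constructive}, which is their Defn.~4. Their example is valid for the weaker notion of preservation that asks only the state map to be induced. The equivalence of (a) and (b) holds for that notion too (Appx.~\ref{app:state}).

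Nondegeneracy cannot be omitted from (c). Take two binary one-variable blocks with constant mechanisms, two one-valued concepts, and $\sigma=\id$. Swapping the two coordinates leaves the pair $(\tau,\omega)$ unchanged, but the swap is not in $\mathcal D$.

\paragraph{Implication for block-identifiable representations.}
Coarse concepts give no extra freedom to reparameterize. Even if each concept keeps just one bit of its block, requiring complete-block edits to remain complete-block edits with the same meaning rules out all mixing between blocks. This includes mixing of information that the concepts ignore.

\section{Related Works}\label{sec:related}

\paragraph{Block identifiability and maximality.}
The question, the class of transformations, and the equivalence of (a) and (b) are due to \citet{zaghw2026}, whose proof is the only earlier one we know. The use of $L$ as a lossless abstraction of itself is also theirs. They obtain exactness from the results of \citet{geiger2025} on bijective translations, and our fixed-point computation of exactness is a direct verification of those results in this setting. What we add is the argument for necessity and condition (c).

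\paragraph{Causal abstractions and intervention maps.}
The fixed points of a hard intervention form the restriction set of \citet{beckers2019}, who use these sets to derive an intervention map from a state map. We use them in the opposite direction. \citet{lorenz2026} show that constructive abstractions respect composition of interventions. \citet{fan2026} prove a converse on suitable intervention domains, for high-level variables with at least two values. Their work is close in spirit to ours, because it also deduces structure on states from structure on interventions. It decides whether a given abstraction map is constructive, whereas we start from two constructive abstractions and determine the bijection relating them.

\paragraph{Recovering reads from writes.}
That conjugate maps have corresponding fixed points is a textbook fact. The observation that the operations writing a component determine the operation reading it is also known. In bidirectional programming, it is the principle that the \emph{put} function of a well-behaved lens determines its \emph{get} function~\citep{fischer2015}. Our necessity argument applies this idea to hard interventions.

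\section{Discussion}\label{sec:discussion}

\paragraph{Limitations.}
The setting is that of the original theorem: deterministic models on product state spaces, exact abstractions, and hard interventions on whole blocks. The simplification lies mainly in the necessity direction. The strengthening (c) depends on transporting the intervention map, and $T_+$ shows that it fails for state maps alone.

\paragraph{Future work.}
Learned representations satisfy these conditions only approximately. It would be useful to bound the distance from $\sigma^{-1}\circ T$ to $\mathcal D$ by the error with which $T$ transports a sample of block edits.

\paragraph{Conclusion.}
A change of representation that preserves an abstraction with nonconstant concepts must match the interventions on corresponding blocks. It then matches their fixed points, and so it acts on each block separately.

\subsection*{AI use statement}
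The arguments and text of this paper were produced by an AI system. The proofs have not been checked in a proof assistant.

\clearpage
\appendix

\section{Terminology}\label{app:terminology}

The proofs use the following symbols.

\begin{center}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Term & Notation & Meaning & Defined in\\
\midrule
Fixed points & $\Fix(f)$ & States with $f(\bx)=\bx$ & \S\ref{sec:background}\\
Solutions & $\Solve(L^I)$ & $\Fix(I\circ F)$ & Defn.~\ref{def:scm}\\
Conjugate & $f^T$ & $T\circ f\circ T^{-1}$ & Defn.~\ref{def:transport}\\
Transported intervention map & $\omega^T$ & $I^T\mapsto\omega(I)$ & Defn.~\ref{def:transport}\\
Induced pair & $(\tau_\pi,\omega_\pi)$ & Applies $\pi_b$ to cell $b$ & Defn.~\ref{def:constructive}\\
Transported cell & $\Wb$ & $\sigma(\Vb)$ & Defn.~\ref{def:blocks}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

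The first subsection proves the theorem in full. The second treats the weaker notion of preservation from \S\ref{sec:main} and is not used in the first.

\subsection{Maximality of block-diagonal invariance}\label{app:main}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
With $t_b=\sigma_b\circ D^{(b)}$, condition (b) says that there are bijections $t_b:\Val_{\Vb}\to\Val_{\Wb}$ such that
\begin{equation}\label{eq:blockwise}
T(\bx)_{\Wb}=t_b(\bx_{\Vb})\qquad\text{for all $\bx$ and $b$.}
\end{equation}
Since $f^T(T(\bx))=T(f(\bx))$ and $T$ is bijective, every self-map $f$ of $\Val_{\mathbf V_L}$ satisfies
\begin{equation}\label{eq:fix}
\Fix(f^T)=T(\Fix(f)).
\end{equation}

\smallskip
\noindent\emph{(b)$\Rightarrow$(a).}
Let $(\tau,\omega)$ have cell maps $\pi_b$, and give $\Wb$ the surjective cell map $\rho_b:=\pi_b\circ t_b^{-1}$. By \eqref{eq:blockwise},
\[
\tau_\rho\circ T=\tau
\qquad\text{and}\qquad
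\doop(\Vb{=}\bu_b,\ b\in A)^T=\doop\bigl(\Wb{=}t_b(\bu_b),\ b\in A\bigr).
\]
As $t_b$ is onto and $\rho_b\circ t_b=\pi_b$, the transported pair is $(\tau_\rho,\omega_\rho)$. It is exact because $I^T\circ F^T=(I\circ F)^T$, so \eqref{eq:fix} gives
\[
(\tau\circ T^{-1})\bigl(\Solve(L_T^{I^T})\bigr)=\tau\bigl(\Solve(L^I)\bigr)=\Solve\bigl(H^{\omega(I)}\bigr).
\]

\smallskip
\noindent\emph{(a)$\Rightarrow$(c).}
Use the abstraction of Assum.~\ref{ass:setup}. If its target is degenerate, use instead $L$ itself, with each block read as one variable and with $\tau$ and $\omega$ the identity maps.

\smallskip
\noindent\emph{(c)$\Rightarrow$(b).}
Fix $b$. An induced intervention map keeps the index set $A$ of Defn.~\ref{def:constructive}.\footnote{One-valued variables cause no exception. As a map, an intervention determines $A$ up to adding or removing indices with a single value. These indices are the same for blocks, transported cells, and concepts, because $\sigma$ is compatible, the cell maps are onto, and $H$ is nondegenerate.}
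The preimages of $\{\doop(\Zb{=}z):z\in\Val_{\Zb}\}$ under $\omega$ and $\omega^T$ are therefore
\[
\{\doop(\Vb{=}\bu):\bu\in\Val_{\Vb}\}
\qquad\text{and}\qquad
\{\doop(\Wb{=}\mathbf w):\mathbf w\in\Val_{\Wb}\}.
\]
Since $\omega^T(I^T)=\omega(I)$, the bijection $I\mapsto I^T$ carries the first set onto the second. In other words, there is a bijection $t_b:\Val_{\Vb}\to\Val_{\Wb}$ with
\[
\doop(\Vb{=}\bu)^T=\doop\bigl(\Wb{=}t_b(\bu)\bigr).
\]
A hard intervention fixes exactly the states that already have the value it assigns. So \eqref{eq:fix}, with $f=\doop(\Vb{=}\bu)$, reads
\[
T(\bx)_{\Wb}=t_b(\bu)\iff\bx_{\Vb}=\bu,
\]
which gives \eqref{eq:blockwise}.
\end{proof}

\subsection{Preserving only the state map}\label{app:state}

Let (a$'$) be the weakening of (a) that asks only that each $\tau\circ T^{-1}$ equal $\tau_\rho$ for some cell maps $\rho_b$ on the cells $\Wb$. We check that (a$'$) implies (b), so that it too is equivalent to the conditions of Thm.~\ref{thm:main}. This check condenses the argument of \citet[Appx.~B.1]{zaghw2026} and is not new.

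Apply (a$'$) to $L$ as an abstraction of itself. Then $T^{-1}=\tau_\rho$, and the preimage of any state $\bx$ under this map is
\[
\{T(\bx)\}=\prod_{b=1}^B\rho_b^{-1}(\bx_{\Vb}).
\]
Every factor of a one-point product has one point. Hence each $\rho_b$ is bijective, and \eqref{eq:blockwise} holds with $t_b=\rho_b^{-1}$.\qed

\end{document}
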